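\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Ball{\mathbb{B}}
\def\X{\mathbf{X}}\def\Z{\mathbf{Z}}\def\C{\mathbf{C}}\def\P{\mathbf{P}}
\def\I{\mathbf{I}}\def\B{\mathbf{B}}\def\V{\mathbf{V}}
\def\Hc{\mathcal{H}}\def\Pc{\mathcal{P}}\def\Ec{\mathcal{E}}
\def\dist{\mathrm{dist}}\def\err{\mathrm{err}}\def\vol{\mathrm{vol}}\def\dpm{\mathrm{d}_\pm}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{Self-Expressive Deep Subspace Clustering Can Provably\\ Recover Intersecting Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-expressive deep subspace clustering trains an encoder, without labels, to map a union of non-linear manifolds to a union of linear subspaces. The standard formulations have degenerate global optima, and later formulations which avoid collapse are not known to find the true clusters. We give a formulation for which every global optimum finds them. It uses the elastic-net self-expressive loss and an encoder with $\beta$ bounded derivatives, and it normalizes the embedding through a moment of negative order $-q$. The manifolds may intersect, be tangent, and have different dimensions up to $d$, subject only to a margin condition of order $q$. When $q\beta>d$, all $N$ points are clustered correctly with high probability and without post-processing. This covers every union of closed connected analytic manifolds, none contained in another. When $1<q\beta<d$, the error is $N^{-(q\beta-1)/(d-1)}$ up to logarithms, and we show that no method can do better. This determines the minimax rate and the exact recovery threshold for clustering intersecting manifolds. In fixed dimension both are attained in polynomial time. Finally, for networks of limited size, a small training loss certifies a correct clustering, with a sample size that has no explicit dependence on the dimension.
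\end{abstract}

\section{Introduction and Background}

Subspace clustering asks for a partition of a dataset into groups, each lying in a low-dimensional linear subspace. Self-expressive methods approach it by writing each point as a combination of points in the dataset. Given a matrix $\Z$ with $N$ columns, they solve
\begin{equation}\label{eq:basic}
\min_{\C\in\R^{N\times N}}\theta(\C)\quad\text{s.t.}\quad \Z=\Z\C,
\end{equation}
or a penalized version of it, and use $|\C_{i,j}|$ as an affinity between points $i$ and $j$. Common choices of $\theta$ are the $\ell_1$ norm \citep{EV13}, the Frobenius norm \citep{Lu12}, and their combination, the elastic net \citep{You16}. For data on linear subspaces these methods have a well-developed theory of correctness.

\subsection{Self-Expressive Deep Subspace Clustering}

For data $\X$ on a union of non-linear manifolds, Self-Expressive Deep Subspace Clustering (SEDSC) sets $\Z=\Phi(\X)$ and optimizes over the encoder $\Phi$ as well as $\C$ \citep{Ji17}. The hope is that each manifold will be sent to its own subspace. \citet{HYV21} showed that this hope is unfounded for the usual formulations. With an autoencoder loss alone, the embedding shrinks to zero. With Dataset or Batch Normalization, the optimal embedding has rank one. With Instance Normalization and the $\ell_1$ norm, any embedding made of duplicated points is optimal. Their work leaves open whether \emph{any} model of this kind recovers the manifolds.

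Later work has concentrated on preventing collapse. Rate reduction yields orthogonal subspaces when the partition is given \citep{Yu20}, and has led to successful unsupervised methods \citep{Li22,Ding23}. \citet{Meng25} prove that a log-determinant term keeps the SEDSC embedding at full rank, and obtain a block structure under a further condition on the solution, which they check empirically. \citet{Mr26} prove a block structure when the embedded points already lie on independent subspaces. These results describe the embedding, but do not show that its blocks are the manifolds from which the data came. For a self-expressive model without a learned encoder, \citet{Sh24} prove correctness when the manifolds are sufficiently separated.

Intersecting manifolds are difficult even outside the self-expressive framework. For two $d$-dimensional surfaces meeting at a positive angle, \citet{ALZ17} correctly cluster the points outside a neighborhood of the intersection of width at least $(\log N/N)^{1/d}$. The graph constructions of \citet{GHL23} and \citet{CLN25} also rely on the angle of intersection. \citet{CL26} obtain minimax rates for estimating the eigenpairs of an associated Laplacian. To our knowledge, neither the optimal clustering error nor the conditions for recovering every label were known.

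\subsection{Paper Contributions}

We show that SEDSC, suitably normalized, solves the multi-manifold clustering problem at the optimal rate. Every global optimum of our model recovers the manifolds (Theorem~\ref{thm:main}), no estimator has a better rate (Theorem~\ref{thm:lower}), and the rate is attainable in polynomial time (Theorem~\ref{thm:alg}). We then treat approximate optima and high-dimensional data (Theorem~\ref{thm:cert}).

The mechanism is that independent subspaces meet only at the origin. A smooth encoder which sends two parts of one manifold to different subspaces must vanish \emph{to order $\beta$} along the cut. An encoder which separates two intersecting manifolds must also vanish, on their intersection, but only to an order fixed by the geometry. A negative moment of the norm of the embedding distinguishes the two cases.

Several ingredients have precedents. Products of functions vanishing on the clusters are the basis of generalized PCA \citep{VMS05}. That a restricted encoder class can keep clusters from being split was observed for contrastive learning by \citet{HM23}. Our margin condition is in the spirit of \citet{MT99}, and the resolution $(\log N/N)^{\beta/d}$ in our proofs is familiar from manifold estimation \citep{AL19}.

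\myparagraph{Notation} $\Z_i$ is the $i^\text{th}$ column of $\Z$, $|\C|$ is the entrywise absolute value, and $\|\C\|_1=\sum_{i,j}|\C_{i,j}|$. The closed unit ball of $\R^D$ is $\Ball$. For an integer $\beta\ge2$, $\|f\|_\beta$ is the least number which bounds the operator norms of the derivatives of $f$ of orders $0,\dots,\beta-1$ and the Lipschitz constant of the last of these. The clustering error $\err(\hat y,y)$ is the fraction of indices at which two labelings differ, minimized over permutations of the labels. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

\section{Theoretical Analysis}

\subsection{Negative-Moment Normalization}

Let $\X_1,\dots,\X_N\in\Ball$ come from $K\ge2$ clusters, and let $\Hc$ be a class of encoders $\Phi:\Ball\to\R^K$ with $\|\Phi\|_\beta\le1$. Given $q\in(0,1)$, $\kappa>0$ and $\Lambda\ge1$, our model is
\begin{equation}\label{eq:model}
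\begin{gathered}
\min_{\Phi\in\Hc,\ \C}\ \theta(\C)\equiv\tfrac1N\|\C\|_1+\|\C\|_F^2\quad\text{s.t.}\quad \Z=\Z\C,\quad \Z_i=\frac{\Phi(\X_i)}{\|\Phi(\X_i)\|},\\
\Z\Z^\top\succeq\kappa N\I,\qquad \frac1N\sum_{i=1}^N\|\Phi(\X_i)\|^{-q}\le\Lambda .
\end{gathered}
\end{equation}
The first line is elastic-net SEDSC on unit-norm features. No constraint on the diagonal is needed, since the Frobenius term already disfavors $\C=\I$. The covariance bound excludes a loss of rank. The last constraint is the new one, and we call it \textbf{Negative-Moment Normalization}. The model uses no neighborhood graph, tangent estimate or data augmentation. Throughout we put
\[
s=q\beta .
\]
We first record the geometry which the loss promotes, extending the observation of \citet{HYV21} that the $\ell_1$ norm favors duplicated points. All proofs are in the appendix.

\begin{proposition}\label{prop:lines}
Let $\Z\in\R^{K\times N}$ have unit columns and rank $K$, and let $\Z=\Z\C$. Then $\theta(\C)\ge K+1$. Equality holds if and only if the columns of $\Z$ lie on $K$ independent lines and $\C$ is the orthogonal projector onto the row space of $\Z$. In that case $|\C_{i,j}|=1/n$ if $\Z_i$ and $\Z_j$ share a line containing $n$ columns, and $\C_{i,j}=0$ otherwise.
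\end{proposition}

A solution of value $K+1$ therefore defines a labeling $\hat y$ through the blocks of $\C$. Whether this labeling has anything to do with the data depends on the normalization.

\myparagraph{Why a negative moment} Consider two concentric spheres centered at the origin, and an encoder proportional to $((x_1)_+^\beta,(-x_1)_+^\beta)$. It maps the data to two lines while cutting each sphere in half. Its mean squared norm is of constant order, as Dataset Normalization asks, and its moment of order $-q$ is finite whenever $s<1$. At the other extreme, a fixed lower bound on every $\|\Phi(\X_i)\|$ forces points on different lines to be a fixed distance apart, which excludes the correct answer when the manifolds intersect. These two normalizations bound the power means of the norms of orders $2$ and $-\infty$. The useful orders lie between them.

\subsection{Global Optima Recover the Manifolds}

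Fix $d\ge2$ and smooth, compact, connected Riemannian manifolds $\Omega_1,\dots,\Omega_K$ without boundary, of dimensions $1\le d_k\le d$. Let $\Pc$ be the class of data distributions of the following form, for a fixed constant $L$.
\begin{enumerate}
\item[(A1)] \textbf{Manifolds.} $M_k=G_k(\Omega_k)\subset\Ball$, where $\|G_k\|_\beta\le L$ in a fixed finite atlas and $\|G_k(u)-G_k(v)\|\ge\dist(u,v)/L$.
\item[(A2)] \textbf{Sampling.} $\X_i=G_{y_i}(U_i)$, where the pairs $(y_i,U_i)$ are i.i.d.\ with a density between $1/L$ and $L$ on the disjoint union of the $\Omega_k$, and $\Pr(y_i=k)\ge2\kappa$ for all $k$.
\item[(A3)] \textbf{Margin.} $\E\,\Delta_i^{-q}\le L$, where $\Delta_i=\prod_{l\ne y_i}\dist(\X_i,M_l)$.
\end{enumerate}
Assumption (A3) only limits how much of one manifold lies very close to the others. It imposes no angle of intersection and no regularity on the intersection set. Except in Theorem~\ref{thm:cert}, constants may depend on $K,D,d,\beta,q,\kappa,L$ and the $\Omega_k$.

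\begin{theorem}\label{thm:main}
Let $s>1$, let $\Lambda=\log N$, and let $\Hc$ consist of all encoders with $\|\Phi\|_\beta\le1$. For every distribution in $\Pc$, the following holds with probability $1-O(1/\log N)$. The optimal value of \eqref{eq:model} is $K+1$, and the labeling $\hat y$ of every global optimum satisfies
\begin{equation}\label{eq:rate}
\err(\hat y,y)\lesssim N^{-\frac{s-1}{d-1}}\log^3N\quad\text{if } s\le d,\qquad\qquad \err(\hat y,y)=0\quad\text{if } s>d .
\end{equation}
\end{theorem}

When $s>d$, the samples from each manifold are thus mapped to their own subspace, and $\C_{i,j}\ne0$ if and only if $y_i=y_j$. The affinity has no false connections, and each cluster is a complete graph.

For two surfaces which cross transversally, (A3) holds for every $q<1$. Already for $\beta=2$, the exponent in \eqref{eq:rate} can then be taken arbitrarily close to $1/(d-1)$, whereas discarding a neighborhood of a codimension-one intersection as in \citet{ALZ17} gives $1/d$. For $\beta>d$ no point is lost.

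\myparagraph{Subspaces of higher dimension} The subspaces selected by \eqref{eq:model} are lines, but this is not what makes the clustering correct. The proof gives \eqref{eq:rate} for any encoder, of any output dimension, which has $\|\Phi\|_\beta\le1$, satisfies the negative-moment constraint, and maps the sample into $K$ orthogonal subspaces with at least $\kappa N$ points each. Also, if a decodable embedding is wanted, the points $\Z_i\otimes(1,\X_i)$ lie on $K$ independent subspaces and determine the $\X_i$.

\medskip
For analytic manifolds the margin condition is automatic, and a finite network suffices. Let $\Hc_{\rm net}$ be the class of networks
\begin{equation}\label{eq:net}
\Phi(x)=\sum_{j=1}^{KN+1}w_j\,(\langle a_j,x\rangle+b_j)_+^\beta,\qquad \|(a_j,b_j)\|\le1,\qquad \sum_j\|w_j\|\le\frac1{2^\beta\beta!}.
\end{equation}
These bounds on the weights imply $\|\Phi\|_\beta\le1$.

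\begin{corollary}\label{cor:analytic}
Let $M_1,\dots,M_K\subset\Ball$ be compact connected real-analytic submanifolds without boundary, of dimensions between $1$ and $d$, none contained in another. Let the data be sampled from them as in {\rm(A2)}. For every sufficiently small $q$ and every $\beta>d/q$, with probability tending to one, problem \eqref{eq:model} with $\Hc=\Hc_{\rm net}$ and $\Lambda=\log N$ has value $K+1$, and every global optimum clusters all points correctly.
\end{corollary}

\subsection{The Rate and the Threshold Are Optimal}

One might expect the error to be $N^{-s/d}$, which is the fraction of points that can lie within the resolution $N^{-\beta/d}$ of another manifold. For $s<d$ the rate \eqref{eq:rate} is slower. The next result shows that this is a property of the problem.

\begin{theorem}\label{thm:lower}
Let $K=2$, $\Omega_1=\Omega_2=\mathbb S^d$, $D>d$, $\kappa\le1/4$ and $s<d$, and let $L$ be a sufficiently large constant. For all large $N$ and every estimator $\hat y$, there is a distribution in $\Pc$ under which, with probability at least $1/3$,
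\[
\err(\hat y,y)\gtrsim N^{-\frac{s-1}{d-1}}\log^{-2}N\quad\text{if } s\ge1,\qquad\qquad \err(\hat y,y)\gtrsim1\quad\text{if } s<1 .
\]
\end{theorem}

In the construction, two manifolds nearly coincide along a thin ring. Inside the ring they are well separated, but the data do not reveal which inner piece continues which outer piece. The error is the volume enclosed by the ring, which is much larger than the volume of the ring.

There are therefore three regimes. Uniformly consistent clustering is impossible for $s<1$. The minimax error is $N^{-(s-1)/(d-1)}$, up to logarithms, for $1<s<d$. Exact recovery is possible for $s>d$.

\subsection{Computation in Polynomial Time}

Problem \eqref{eq:model} is not convex, but its guarantee does not require an exponential search.

\begin{theorem}\label{thm:alg}
Fix the parameters of $\Pc$, with $s>1$. There is a randomized algorithm, using a number of real arithmetic operations polynomial in $N$, which with probability $1-o(1)$ returns a labeling satisfying \eqref{eq:rate}. If $s>d$, it also returns a global optimum $(\Phi,\C)$ of the problem in Theorem~\ref{thm:main}.
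\end{theorem}

The degree of the polynomial depends on $K$, $d$ and $\beta$, and we do not propose the algorithm for practical use. It shows that in fixed dimension there is no gap between the statistical and the polynomial-time rates.

\subsection{Approximate Optima and High Dimensions}

The preceding results concern noiseless data and need a sample size exponential in $d$. In practice one trains a network of limited size, on noisy data, to a loss which is small but not optimal. We now drop (A1)--(A3) and treat this situation.

Call a distribution $\mu$ on $\Ball$ \textbf{$L$-connected}, for $L\ge1$, if there is a random $C^\beta$ path $x:[0,1]\to\Ball$ such that every $x(\tau)$ has law $\mu$, the endpoints are independent, and $\|x^{(j)}(\tau)\|\le L^j$ for $1\le j\le\beta$. The uniform law on a unit sphere of any dimension is $\pi$-connected, as one sees by joining two independent points by a geodesic. By the chain rule, if $U$ and $U'$ are independent and uniform on unit spheres and $\sigma\le1$, then a noisy cluster $G(U)+\sigma U'$ in $\Ball$ is $L$-connected, with $L$ depending only on $\beta$ and $\|G\|_\beta$.

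Let $\B$ be the ideal affinity: $\B_{i,j}=1/n$ if $i$ and $j$ lie in a common true cluster of size $n$, and $\B_{i,j}=0$ otherwise. Let $\mathcal N$ be the size of a smallest $N^{-1/q}$-net of $\Hc$ in the uniform norm.

\begin{theorem}\label{thm:cert}
Let $s>1$, and let $(y_i,\X_i)$ be i.i.d.\ with $K$ classes, each having an $L$-connected distribution. With probability at least $1-1/N$, every feasible point of \eqref{eq:model} with $\theta(\C)\le K+1+\epsilon$, where $\epsilon\in[0,1]$, satisfies
\[
\big\||\C|-\B\big\|_F^2\ \lesssim\ \delta\equiv L\Lambda\left(\epsilon^{\frac q{2+2q}}+\frac{\log(N\mathcal N)}N\right)^{1-1/s}.
\]
Moreover, there are $K$ lines such that assigning each $\Z_i$ to the nearest one has clustering error $\lesssim\delta$. The constants depend only on $K,\kappa,\beta$ and $q$.
\end{theorem}

For a network with $p$ weights in $[-1,1]$, whose output is $R$-Lipschitz in the weights for the $\ell_\infty$ norm, we have $\log\mathcal N\lesssim p\log(2+RN)$. Up to logarithms, $p\,(L\Lambda/\delta)^{s/(s-1)}$ samples then make the sampling contribution to the error $O(\delta)$. The dimensions enter only through $p$, $R$, $L$ and $\Lambda$. Since $\epsilon$ is observed and the theorem holds for all feasible points at once, the training loss certifies the clustering regardless of how the network was trained.

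\section{Conclusions}

The degeneracies found by \citet{HYV21} are not inherent to self-expression. With a smooth encoder, a covariance bound and Negative-Moment Normalization, the global optima of an elastic-net self-expressive model recover intersecting manifolds at the minimax rate, and recover every label above a sharp threshold.

Some questions remain. We assume that $K$ is known, and we do not settle exact recovery at $s=d$ or the optimal rate under noise. Our argument uses more smoothness than ReLU networks have. Finally, we have neither analyzed nor tested gradient descent on \eqref{eq:model}. By Theorem~\ref{thm:cert}, it would be enough to show that it reaches a feasible point of small loss.

\appendix
\section{Proofs of Results in Main Paper}

We use three classical results.

\myparagraph{Remez inequality \citep{BG73}} If $Q\subset\R^n$ is a convex body, $E\subset Q$ has positive measure, and $p$ is a polynomial of degree less than $\beta$, then $\sup_Q|p|\le(4n\,\vol(Q)/\vol(E))^{\beta-1}\sup_E|p|$.

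\myparagraph{Sobolev--Poincar\'e inequality \citep{He99}} On a compact connected Riemannian manifold of dimension at most $d$, every Lipschitz function $u$ with mean $\bar u$ satisfies $\|u-\bar u\|_{L^{d/(d-1)}}\lesssim\|\nabla u\|_{L^1}$. In particular, $\|u\|_{L^{d/(d-1)}}\lesssim\|\nabla u\|_{L^1}$ if $u$ vanishes on at least half of the volume.

\myparagraph{Whitney extension \citep[Ch.~VI]{St70}} A \emph{jet} on a set $S$ of sample indices is a family $(p_l)_{l\in S}$ of polynomials of degree less than $\beta$. Its \emph{value} at $l$ is $p_l(\X_l)$. Call it \emph{admissible} if, for all $l,l'\in S$ and $|\alpha|<\beta$,
\begin{equation}\label{eq:whitney}
|\partial^\alpha p_l(\X_l)|\le1,\qquad|\partial^\alpha(p_l-p_{l'})(\X_l)|\le\|\X_l-\X_{l'}\|^{\beta-|\alpha|}.
\end{equation}
The Taylor polynomials of a real function with $\|f\|_\beta\le1$ form an admissible jet. Conversely, every admissible jet consists of the Taylor polynomials of an explicit function with $\|f\|_\beta\le A_W$, where $A_W$ depends only on $D$ and $\beta$.

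\subsection{Proof of Proposition~\ref{prop:lines}}

Let $\P=\Z^\top(\Z\Z^\top)^{-1}\Z$. From $\Z\C=\Z$ we get $\P\C=\P$, so $\|\C\|_F^2=K+\|\C-\P\|_F^2$. We also get $\sum_i\C_{i,j}\langle\Z_i,\Z_j\rangle=1$ for each $j$, so
\[
\|\C\|_1-N\ge\sum_{i,j}|\C_{i,j}|\,(1-|\langle\Z_i,\Z_j\rangle|).
\]
For unit vectors write $\dpm(z,z')=\min_\pm\|z\pm z'\|$, so that $\dpm(z,z')^2=2-2|\langle z,z'\rangle|$. Then
\begin{equation}\label{eq:excess}
\theta(\C)-K-1\ \ge\ \|\C-\P\|_F^2+\frac1{2N}\sum_{i,j}|\C_{i,j}|\,\dpm(\Z_i,\Z_j)^2\ \ge\ 0 .
\end{equation}
If $\theta(\C)=K+1$, then $\C=\P$, and $\P$ is block diagonal with one block for each line occupied by the columns. Every block is non-zero because $\P_{i,i}>0$, so there are at most $K$ lines. Since $\Z$ has rank $K$, there are exactly $K$ and they are independent.

Conversely, if the columns lie on $K$ independent lines, then the row space of $\Z$ is spanned by $K$ signed indicator vectors, one for each line. Hence $|\P|$ has the stated entries and $\theta(\P)=K+1$. \qed

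\subsection{Proof of Theorem~\ref{thm:main}}

We first construct a correct encoder. We then show that an encoder can separate nearby points of one manifold only where it is tiny, and that deleting a few points cannot disconnect much of a manifold. We may assume throughout that $N$ is large.

\begin{lemma}\label{lem:true}
For every distribution in $\Pc$ there is an encoder $\Phi^*$ with $\|\Phi^*\|_\beta\le1$ and $\E\|\Phi^*(\X_1)\|^{-q}\lesssim1$, whose coordinate $\Phi^*_k$ vanishes on $M_l$ for all $l\ne k$. It is $C^\infty$ if the maps $G_k$ are.
\end{lemma}
\begin{proof}
By (A1) and the inverse function theorem, there is $r\gtrsim1$ with the following property. For $p\in M_l$, let $(x^\parallel,x^\perp)$ be tangent and normal coordinates centered at $p$. There is a map $\varphi_p$ on the tangent ball of radius $4r$, with $\|\varphi_p\|_\beta\lesssim1$, whose graph lies in $M_l$ and contains $M_l\cap B(p,4r)$.

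Take an $r$-net $p_1,\dots,p_J$ of $M_l$ with $J\lesssim1$. Take smooth cutoffs $0\le\chi_j\le1$, equal to $1$ on $B(p_j,2r)$ and supported in $B(p_j,3r)$. Using the coordinates at $p_j$ in the $j^\text{th}$ term, set
\[
F_l(x)=\Big(\textstyle\prod_j(1-\chi_j(x)),\ \big(\chi_j(x)\,(x^\perp-\varphi_{p_j}(x^\parallel))\big)_{j\le J}\Big).
\]
Then $\|F_l\|_\beta\lesssim1$ and $F_l=0$ on $M_l$. If some $\chi_j(x)\ge1/2$, then $\|F_l(x)\|\ge\dist(x,M_l)/2$, and otherwise $\|F_l(x)\|\ge2^{-J}$. Thus $\|F_l(x)\|\gtrsim\dist(x,M_l)$ on $\Ball$.

Put $\Phi^*_k=c\prod_{l\ne k}\langle a_l,F_l\rangle$ for unit vectors $a_l$, where the constant $c>0$ is small enough that $\|\Phi^*\|_\beta\le1$. Since $q<1$, a uniform unit vector $a$ satisfies $\E|\langle a,v\rangle|^{-q}\lesssim\|v\|^{-q}$. Averaged over independent uniform $a_l$, the quantity $\E\|\Phi^*(\X_1)\|^{-q}$ is therefore $\lesssim\E\Delta_1^{-q}\le L$. Some choice of the $a_l$ attains this bound.
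\end{proof}

Let $\eta\le1/3$ be a small constant with $1/\eta$ an integer, to be fixed in Lemma~\ref{lem:rigid}, and put $h=(A\log N/N)^{1/d}$. Let $\Ec$ be the event that every cluster has at least $3\kappa N/2$ points and that, for all $k$ and $r\in[\eta h,1]$, every ball of radius $r$ in $\Omega_k$ contains $\asymp Nr^{d_k}$ of the points $U_i$ with $y_i=k$. We have $N(\eta h)^{d_k}\ge A\eta^d\log N$. Chernoff's inequality and a union bound over nets at dyadic radii thus give $\Pr(\Ec)\ge1-1/N$ when the constant $A$ is large enough in terms of $\eta$.

Call $i$ and $j$ \emph{neighbors} if $y_i=y_j$ and $\dist(U_i,U_j)\le5h$.

\begin{lemma}\label{lem:rigid}
There are constants $\eta,m,A_0$ such that on $\Ec$, any two neighbors $i,j$ belong to a set $S$ of at most $m$ indices with the following property. Let $\psi=(\psi_1,\dots,\psi_K)$, where the $\psi_b$ may be vector valued and $\|\psi_b\|_\beta\le1$. Let $(a_l)_{l\in S}$ be labels such that $\psi_b(\X_l)=0$ whenever $b\ne a_l$. If $a_i\ne a_j$, then
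\[
\min\{\|\psi(\X_i)\|,\|\psi(\X_j)\|\}\le A_0h^\beta .
\]
\end{lemma}
\begin{proof}
Let $k=y_i$, $Q=[-5,5]^{d_k}$ and $\gamma(v)=G_k(\exp_{U_i}(hv))$, so that $\X_i,\X_j\in\gamma(Q)$. Divide $Q$ into cubes of side $10\eta$. The image in $\Omega_k$ of each cube contains a ball of radius $\eta h$, and hence a sample. Let $S$ consist of $i$, $j$ and one such sample for each cube.

Some label $a$ is carried by the chosen samples of at least a fraction $1/K$ of the cubes. Let $E$ be the union of these cubes. Fix $b\ne a$ and a unit vector $e$, and let $p$ be the Taylor polynomial of degree $\beta-1$ of $f=\langle e,\psi_b\circ\gamma\rangle$ at $0$. By the chain rule, $|f-p|\lesssim h^\beta$ on $Q$. The function $f$ has a zero in every cube of $E$, and $\sup_Q\|\nabla p\|\lesssim\sup_Q|p|$ by the equivalence of norms on polynomials of bounded degree. With the Remez inequality this gives
\[
\sup_Q|p|\lesssim\sup_E|p|\lesssim h^\beta+\eta\sup_Q|p|,
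\]
with constants independent of $\eta$. Fix $\eta$ small enough to absorb the last term. Then $\|\psi_b\|\lesssim h^\beta$ on $\gamma(Q)$ for all $b\ne a$. At least one of $a_i,a_j$ differs from $a$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:giant}
On $\Ec$, let $T$ be any set of at most $bN$ indices. After $T$ is deleted, the neighbor graph of each cluster has a connected component which misses $\lesssim N\big(b+(b/h)^{d/(d-1)}\big)$ points of that cluster. In particular, the graph is connected if $T$ is empty.
\end{lemma}
\begin{proof}
Partition $\Omega_k$ into the Voronoi cells of a maximal $h$-separated set. Each cell contains a ball of radius $h/3$ and lies in a ball of radius $h$, so it has volume $\asymp h^{d_k}$ and contains $\asymp Nh^{d_k}$ samples. Let $W$ be the union of the cells whose samples all lie in $T$. There are $\lesssim bh^{-d_k}$ such cells. Put $w=\min\{1,\dist(\cdot,W)/h\}$, with $w=1$ if $W$ is empty. Then $\vol\{w<1\}\lesssim b$ and $\|\nabla w\|_{L^1}\lesssim b/h$.

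The surviving samples of any other cell lie in a single component of the graph. Grouping these cells by component gives sets $E_1,E_2,\dots$, which we order by decreasing volume. They are more than $h$ apart, since samples in cells at distance at most $h$ are neighbors. Hence $u_a=w1_{E_a}$ agrees locally with $w$ or with $0$, so it is Lipschitz and $\sum_a\|\nabla u_a\|_{L^1}\le\|\nabla w\|_{L^1}$. For $a\ge2$, the function $u_a$ vanishes on at least half of $\Omega_k$. By the Sobolev--Poincar\'e inequality,
\[
\sum_{a\ge2}\vol(E_a\cap\{w=1\})\lesssim\sum_{a\ge2}\|\nabla u_a\|_{L^1}^{d/(d-1)}\lesssim(b/h)^{d/(d-1)} .
\]
Thus $\vol(\Omega_k\setminus E_1)\lesssim b+(b/h)^{d/(d-1)}$. This set is a union of cells, so the number of samples in it is $\lesssim N$ times its volume. Adding the points of $T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:true} and Markov's inequality, $\Phi^*$ satisfies the negative-moment constraint with probability $1-O(1/\Lambda)$. We work on the intersection of this event with $\Ec$. The encoder $\Phi^*$ maps cluster $k$ to the $k^\text{th}$ coordinate axis, so it also satisfies the covariance constraint. By Proposition~\ref{prop:lines}, the optimal value is $K+1$.

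Let $(\Phi,\C)$ be any global optimum. By Proposition~\ref{prop:lines}, $\Z_i=\pm\V_{\hat y_i}$ for an invertible matrix $\V$ with unit columns. If $n_a$ points have label $a$, then $\kappa N\I\preceq\sum_an_a\V_a\V_a^\top\preceq N\V\V^\top$. Hence $\|\V^{-1}\|\le\kappa^{-1/2}$. Testing against a unit vector orthogonal to all columns but the $a^\text{th}$ also gives $n_a\ge\kappa N$.

The map $\psi=\sqrt\kappa\,\V^{-1}\Phi$ and the labels $\hat y$ satisfy the hypotheses of Lemma~\ref{lem:rigid}, and $\|\psi(\X_i)\|=\sqrt\kappa\,\|\Phi(\X_i)\|$. So any two neighbors outside
\[
T=\{i:\ \|\Phi(\X_i)\|\le A_0\kappa^{-1/2}h^\beta\}
\]
have the same label. The negative-moment constraint gives $|T|\lesssim N\Lambda h^s$.

If $s>d$, this bound tends to zero, so $T$ is empty. By Lemma~\ref{lem:giant}, $\hat y$ is then constant on each cluster. If $1<s\le d$, Lemma~\ref{lem:giant} shows that $\hat y$ is constant on each cluster apart from a fraction
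\[
\lesssim\ \Lambda h^s+(\Lambda h^{s-1})^{d/(d-1)}\ \lesssim\ N^{-\frac{s-1}{d-1}}\log^3N
\]
of the points. Every label is used at least $\kappa N$ times, so every label is the prevailing label of some cluster. The correspondence between clusters and labels is therefore a bijection, which proves \eqref{eq:rate}.

For an encoder which maps the sample into $K$ orthogonal subspaces, the same argument applies with $\psi_b$ the projection of $\Phi$ onto the $b^\text{th}$ subspace.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:analytic}}

Assumption (A1) holds with $\Omega_k=M_k$ and $G_k$ the inclusion. For (A3), note that $g=\dist(\cdot,M_l)^2$ is analytic near $M_l$. By the identity theorem, the interior of $M_k\cap M_l$ relative to $M_k$ is also closed in $M_k$. It is therefore empty, since $M_k$ is connected and not contained in $M_l$. So $g|_{M_k}$ is a non-zero analytic germ at each of its zeros. By the Weierstrass preparation theorem, all sufficiently small negative powers of such a germ are locally integrable. Compactness and H\"older's inequality now give (A3) for all small $q$, with a suitable $L$.

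The proof of Theorem~\ref{thm:main} applies to any class $\Hc$ containing an encoder that agrees on the sample with $c\,\Phi^*$, where $c>0$ does not depend on $N$ or the sample. We find such a network following \citet{Ba93}.

Here $\Phi^*$ extends to a compactly supported $C^\infty$ function. By Fourier inversion it is a superposition of functions $\cos(\langle\xi,x\rangle+\phi)$, with weights decaying faster than any power of $\|\xi\|$. Multiply $t\mapsto\cos(\|\xi\|t+\phi)$ by a fixed cutoff which equals $1$ on $[-1,1]$ and vanishes near $-2$, and call the product $f$. Taylor's formula gives
\[
f(t)=\frac1{\beta!}\int_{-2}^1f^{(\beta+1)}(b)\,(t-b)_+^\beta\,db\quad\text{for }|t|\le1,\qquad |f^{(\beta+1)}|\lesssim(1+\|\xi\|)^{\beta+1}.
\]
Hence, for some $c>0$, the function $c\,\Phi^*$ on $\Ball$ is an average of units $w(\langle a,x\rangle+b)_+^\beta$ with $\|(a,b)\|\le1$ and $\|w\|\le1/(2^\beta\beta!)$. Its vector of sample values lies in the convex hull of the corresponding compact subset of $\R^{KN}$. By Carath\'eodory's theorem, a convex combination of $KN+1$ units has the same sample values, and this combination has the form \eqref{eq:net}. \qed

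\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof, constants do not depend on $L$.

\myparagraph{A random pair of manifolds} Let $h=(c_1/N)^{1/d}$, with $c_1$ so small that a cap of Euclidean radius $4h$ in $\mathbb S^d$ has uniform probability at most $1/(2N)$. For a small constant $c_2$, put
\[
n=\lceil2\log_2N\rceil,\qquad w=4hn,\qquad\rho=\min\big\{c_2,\ (h^{s-1}/\log N)^{1/(d-1)}\big\}.
\]
Since $s<d$, we have $w=o(\rho)$ and $N\rho^d\to\infty$.

Let $t(u)$ be the Euclidean distance from $u\in\mathbb S^d$ to the north pole. Let $\{p_j\}$ be a maximal $h$-separated set in $\mathbb S^d$, and let $b_j(u)=\chi((u-p_j)/h)$, where the smooth cutoff $0\le\chi\le1$ equals $1$ on the unit ball and is supported in the ball of radius $2$. For a uniform sign $\omega$ and independent $\xi_j$ uniform on $[-1,1]$, define
\[
g(u)=\omega\,\rho^\beta\big(1-t(u)^2/\rho^2\big)_+^\beta+\big(t(u)-\rho-w\big)_+^\beta+h^\beta\sum_j\xi_jb_j(u).
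\]
Then $\|g\|_\beta\lesssim1$. For the first and third terms this follows by scaling and the bounded overlap of the bumps. For the second it follows from $\|\nabla^jt\|\lesssim t^{1-j}$.

Let $G_\pm(u)=(\frac12\pm c_3g(u))\,u\in\R^{d+1}\subset\R^D$, with $c_3$ a constant such that $c_3|g|\le1/4$. Let $y_i\in\{\pm1\}$ and $U_i\in\mathbb S^d$ be independent and uniform. Assumptions (A1) and (A2) hold when $L$ is large.

\myparagraph{The margin} The function $x\mapsto\|x\|-\frac12+c_3g(x/\|x\|)$ is $O(1)$-Lipschitz on $\{\|x\|\ge1/4\}$. It vanishes on $M_-$ and equals $2c_3g(u)$ at $G_+(u)$. Together with the symmetric statement, this gives $\Delta_i\gtrsim|g(U_i)|$.

Let $\sigma(u)$ be the distance from $t(u)$ to the interval $[\rho,\rho+w]$. The first two terms of $g(u)$ have a sum of absolute value at least $\sigma(u)^\beta$. The third term is $O(h^\beta)$, and its density is at most $h^{-\beta}$ because $b_j(u)=1$ for some $j$. Since $q<1$, it follows that
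\[
\E_\xi|g(u)|^{-q}\lesssim\max\{h,\sigma(u)\}^{-s}.
\]
We integrate over $u$. On $\{t\ge4\rho\}$ we have $\sigma\ge t/2$, so this region contributes $O(1)$ because $s<d$. On $\{t<4\rho\}$ the density of $t$ is $\lesssim\rho^{d-1}$. If $s\ge1$, this region contributes
\[
\lesssim\rho^{d-1}\big(wh^{-s}+h^{1-s}\log N\big)\lesssim1 .
\]
If $s<1$, it contributes $\lesssim wh^{-s}+1\lesssim1$. By Markov's inequality, for large $L$ the random distribution belongs to $\Pc$ with probability at least $0.9$.

\myparagraph{A symmetry of the data} Link $i$ and $j$ when $\|U_i-U_j\|\le4h$, and let $J$ be the union of the components of this graph which meet $\{t<\rho\}$. The expected number of self-avoiding paths with $n$ edges is at most $N2^{-n}\le1/N$. So, with probability $1-o(1)$, all $i\in J$ satisfy $t(U_i)<\rho+w$, and by Chernoff's inequality $N\rho^d\lesssim|J|\le N/2$.

Condition on points $U_i$ with these properties. Reverse the sign of $\omega$, of $y_i$ for all $i\in J$, and of every $\xi_j$ whose bump is non-zero at some $U_i$ with $i\in J$. This involution preserves the conditional law of $(\omega,\xi,y)$. No bump is non-zero at points of two different components. Hence $g(U_i)$ changes sign for $i\in J$ and is unchanged for $i\notin J$. Every observation $\X_i=(\frac12+c_3y_ig(U_i))U_i$ is therefore unchanged.

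The old and new labelings are at distance $|J|/N$ in the pseudometric $\err$, so any estimator has error at least $|J|/(2N)$ on one of them. Thus $\err(\hat y,y)\gtrsim\rho^d$ with probability at least $1/2-o(1)$. After discarding the draws outside $\Pc$, some member of $\Pc$ gives this event probability at least $1/3$. Finally, $\rho^d\gtrsim N^{-(s-1)/(d-1)}\log^{-2}N$ if $s\ge1$, and $\rho=c_2$ if $s<1$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

We work on the event used in the proof of Theorem~\ref{thm:main}.

\myparagraph{Step 1: a graph from local tests} As in the finiteness principles for smooth interpolation \citep{Fe05}, we test subsets of bounded size. Let $t=2A_0A_Wh^\beta$. Say that $i$ and $j$ are \emph{separable on} a set $S\ni i,j$ if there are labels $(a_l)_{l\in S}$ with $a_i\ne a_j$, and $K$ admissible jets on $S$, such that
\begin{itemize}
\item the $b^\text{th}$ jet has value $0$ at $l$ whenever $b\ne a_l$, and
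\item for $l\in\{i,j\}$, the $a_l^\text{th}$ jet has absolute value at least $t$ at $l$.
\end{itemize}
For $|S|\le m$, this is decided by a bounded number of linear programs of bounded size. Join $i$ and $j$ if they fail to be separable on some $S$ with $|S|\le m$.

Neighbors are joined, by Lemma~\ref{lem:rigid} applied to the Whitney extensions divided by $A_W$. On the other hand, the jets of $\Phi^*$ show that every edge between different clusters has an endpoint in $T^*=\{i:\|\Phi^*(\X_i)\|<t\}$. As before, $|T^*|\lesssim N\Lambda h^s$.

\myparagraph{Step 2: cutting the graph} By (A3), there is a constant $r_0>0$ such that, with probability $1-o(1)$, each cluster has a sample at distance more than $r_0$ from all the other manifolds.

For every $K$-tuple of samples, let $S_k$ be the set of samples within distance $r_0$ of the $k^\text{th}$ one. Compute by maximum flow a smallest vertex set $T_k$ meeting every path from $S_k$ to $\bigcup_{l\ne k}S_l$, where endpoints may be used. Put $T=\bigcup_kT_k$. Accept the tuple if deleting $T$ leaves at least $K$ components of size at least $\kappa N$. For an accepted tuple with the smallest $|T|$, output these components and label the other points arbitrarily.

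Consider a tuple formed by the distant samples above, one from each cluster. Then $S_k$ lies in cluster $k$, and $|S_k|\gtrsim N$ on $\Ec$. The set $T^*$ is a candidate for each $T_k$, so $|T|\le K|T^*|$. By Lemma~\ref{lem:giant}, all but $o(N)$ points of cluster $k$ remain in one component, which must meet $S_k$. These $K$ components are distinct by the choice of $T$, so the tuple is accepted.

The selected tuple therefore also has $|T|\le K|T^*|$. Apply Lemma~\ref{lem:giant} to this $T$. It gives one connected set in each cluster, and together these sets miss a fraction of the points bounded as in \eqref{eq:rate}. Each output component contains one of these $K$ sets because of its size, and hence exactly one. This proves \eqref{eq:rate}.

\myparagraph{Step 3: the encoder} If $s>d$, all labels are now known. We construct each coordinate $\Phi_k$ by a semidefinite relaxation and random rounding, as in \citet{NRT99}.

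Consider the linear space of jets $w$ on the whole sample whose values vanish outside cluster $k$. Condition \eqref{eq:whitney} consists of $R=O(N^2)$ inequalities $|\langle e_r,w\rangle|\le1$, and the value at $i$ is a linear form $\langle v_i,w\rangle$. Solve, to within a constant factor, the convex program
\[
\min_{\Sigma\succeq0}\ \sum_{i:\,y_i=k}(v_i^\top\Sigma v_i)^{-q/2}\quad\text{s.t.}\quad e_r^\top\Sigma e_r\le1\ \text{ for all } r .
\]
The ellipsoid method does this in polynomial time. Indeed, the $e_r$ span the space, so we may choose coordinates with $\sum_re_re_r^\top=\I$. Then every $0\preceq\Sigma\preceq\I$ is feasible, and every feasible $\Sigma$ has trace at most $R$. Averaging with $\I$ shows that imposing $\Sigma\succeq\I/2$ costs at most a factor of $2$. On the restricted set the objective varies by only a polynomial factor.

The jet $w^*$ of $\Phi_k^*$ gives the feasible point $w^*w^{*\top}$, so the optimal value is at most $\sum_{y_i=k}\|\Phi^*(\X_i)\|^{-q}$. Draw $w$ from the centered Gaussian law with the computed covariance $\Sigma$. With probability $1-O(1/R)$, the jet $w/(2\sqrt{\log R})$ is admissible. Let $\Phi_k$ be its Whitney extension divided by $KA_W$, so that $\|\Phi\|_\beta\le1$.

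A standard Gaussian has a finite moment of order $-q$. By Lemma~\ref{lem:true}, the values prescribed in this way from the true labels therefore satisfy
\[
\E\,\frac1N\sum_i\|\Phi(\X_i)\|^{-q}\lesssim(\log N)^{q/2}=o(\Lambda).
\]
So $\Phi$ satisfies the negative-moment constraint with probability $1-o(1)$. It maps the clusters to the coordinate axes, and with the projector of Proposition~\ref{prop:lines} it is a global optimum. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

Put $\zeta=\log(N\mathcal N)/N$ and $\nu=\epsilon^{q/(2+2q)}+\zeta$, so that $\delta=L\Lambda\nu^{1-1/s}$. Both quantities to be bounded are $O(1)$, so we may assume that $\delta$ is smaller than a suitable constant. Then $\sqrt\epsilon\le\nu\le\delta$.

\myparagraph{Step 1: the embedding is close to $K$ lines} We have $\|\C\|_1\le2N$ and $\|\C-\P\|_1\le N\|\C-\P\|_F$. By \eqref{eq:excess} and the Cauchy--Schwarz inequality, the numbers
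\[
e_j=\sum_i|\P_{i,j}|\,\dpm(\Z_i,\Z_j)
\]
have average $\lesssim\sqrt\epsilon$. Hence $e_j\lesssim\sqrt\epsilon$ on a set $J$ which omits at most $\kappa N/2$ indices, and $\sum_{j\in J}\Z_j\Z_j^\top\succeq\kappa N\I/2$.

Among the columns indexed by $J$, choose $K$ which form a matrix $\V$ of maximal absolute determinant. By Cramer's rule, each $\Z_j$ with $j\in J$ is a combination of these with coefficients in $[-1,1]$. For every vector $w$ we thus have
\begin{equation}\label{eq:basis}
\sum_a|\langle w,\V_a\rangle|\ \ge\ \max_{j\in J}|\langle w,\Z_j\rangle|\ \ge\ \sqrt{\kappa/2}\,\|w\| .
\end{equation}
In particular $\|\V^{-1}\|\lesssim1$.

Let $\sigma_i=\min_a\dpm(\Z_i,\V_a)$, and let $\hat y_i$ attain the minimum. We have $N\P_{i,j}=\langle w_i,\Z_j\rangle$, where $w_i=(\Z\Z^\top/N)^{-1}\Z_i$ has norm at least $1$. Summing $e_j$ over the $K$ chosen columns and applying \eqref{eq:basis} to each $w_i$ gives
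\[
\frac1N\sum_i\sigma_i\lesssim\sqrt\epsilon .
\]
Test the covariance constraint against a unit vector orthogonal to all $\V_b$ with $b\ne a$. This shows that each label $a$ is used at least $\kappa N-\sum_i\sigma_i^2\ge\kappa N/2$ times.

\myparagraph{Step 2: passing to the population} Fix a $2N^{-1/q}$-net of the class $\{\mathbf W\Phi:\mathbf W\in\R^{K\times K},\|\mathbf W\|\le1,\Phi\in\Hc\}$, contained in that class and of log-cardinality $\lesssim N\zeta$. Let $A_1\ge1$ be a constant, to be fixed in Step 3.

For each $\psi$ in the net and each dyadic $t\in[4N^{-1/q},1]$, let $E$ be the set of $x\in\Ball$ at which either two coordinates of $\psi(x)$ exceed $t$ in absolute value, or none exceeds $A_1t$. Let $\ell(x)$ be the index of the coordinate of largest absolute value, and let $a_k$ be the most likely value of $\ell$ in class $k$. By Chernoff's inequality and a union bound, with probability at least $1-1/N$, the true and empirical probabilities $p$ and $\hat p$ of all the events $\{x\in E\}$ and $\{\ell(x)\ne a_y\}$ satisfy
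\begin{equation}\label{eq:transfer}
p\lesssim\hat p+\zeta,\qquad\hat p\lesssim p+\zeta .
\end{equation}

Given our feasible point, choose such a $t$ with $t^q\asymp\nu$. Choose $\psi$ in the net within $t/2$ of $\V^{-1}\Phi/\|\V^{-1}\|$. At $\X_i$, the latter map has norm $\gtrsim\|\Phi(\X_i)\|$, and its coordinates other than $\hat y_i$ are at most $\sigma_i$ in absolute value. Hence $\X_i\notin E$ and $\ell(\X_i)=\hat y_i$, unless $\sigma_i>t/2$ or $\|\Phi(\X_i)\|\lesssim t$. The fraction of these exceptional indices is
\[
\lesssim\sqrt\epsilon/t+\Lambda t^q\lesssim\Lambda\nu .
\]
By \eqref{eq:transfer}, the population probability of $E$ is also $\lesssim\Lambda\nu$.

\myparagraph{Step 3: labels along a path} We restrict to a random curve, in the manner of \citet{Ka11}. Let $x(\cdot)$ be the random path for the law $\mu_k$ of class $k$, and put $f_a=\psi_a\circ x$. By the chain rule, $f_a^{(\beta-1)}$ is Lipschitz with constant $\lesssim L^\beta$. Divide $[0,1]$ into $n=\lceil Lt^{-1/\beta}\rceil$ equal intervals $I_1,\dots,I_n$.

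Suppose that the endpoints of the path lie outside $E$ and that the path spends time less than $1/(2n)$ in $E$. Each $I_j$ then has a subset of measure at least $1/(2Kn)$ on which $x\notin E$ and $\ell(x)$ takes a single value $b_j$. On this subset $|f_a|\le t$ for all $a\ne b_j$. On the union of $I_j$ and its adjacent intervals, $f_a$ is within $O((L/n)^\beta)=O(t)$ of a polynomial of degree less than $\beta$. The Remez inequality therefore gives $|f_a|\le A_1t$ on this union for all $a\ne b_j$. This fixes $A_1$, which depends only on $K$ and $\beta$.

If $b_j\ne b_{j+1}$, then all coordinates are at most $A_1t$ in absolute value on $I_j$. The path would then spend time $1/n$ in $E$, a contradiction. So all the $b_j$ are equal. At each endpoint some coordinate exceeds $A_1t$, and it must be this common one. Hence $\ell(x(0))=\ell(x(1))$.

The expected time spent in $E$ is $\mu_k(E)$. By Markov's inequality and the independence of the endpoints,
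\[
\mu_k(\ell\ne a_k)\ \le\ 1-\sum_a\mu_k(\ell=a)^2\ =\ \Pr\big(\ell(x(0))\ne\ell(x(1))\big)\ \le\ (2+2n)\,\mu_k(E).
\]
Now average over the classes and use $n\lesssim L\nu^{-1/s}$. The event $\{\ell(x)\ne a_y\}$ has population probability $\lesssim\delta$. By \eqref{eq:transfer} and Step 2, $\hat y_i=a_{y_i}$ for all but $O(\delta N)$ indices. Every label is used at least $\kappa N/2$ times, so $k\mapsto a_k$ is a bijection and every class occurs in the sample. Thus $\err(\hat y,y)\lesssim\delta$.

\myparagraph{Step 4: the affinity} Let $\Z'_i=\pm\V_{a_{y_i}}$, with the sign which brings it closest to $\Z_i$. Then $\|\Z-\Z'\|_F^2\lesssim\delta N$. By Proposition~\ref{prop:lines}, the projector $\P'$ onto the row space of $\Z'$ satisfies $|\P'|=\B$. Both projectors have rank $K$, so
\[
\|\P-\P'\|_F^2=2\|\P(\I-\P')\|_F^2\le\frac2{\kappa N}\|(\Z-\Z')(\I-\P')\|_F^2\lesssim\delta .
\]
Finally, $\||\C|-\B\|_F\le\|\C-\P\|_F+\|\P-\P'\|_F$, and $\|\C-\P\|_F^2\le\epsilon$ by \eqref{eq:excess}. \qed

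\end{document}
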